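# A Short Proof of the Marginal Bounds on Probable Intersectional Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier may look fair along each protected attribute and still treat their intersections very differently. Molina and Loiseau (2022) proved two high-probability bounds on this gap, in terms of marginal quantities and of the dependence between the attributes. Their proof controls four random variables separately and balances the deviations by solving a constrained optimization problem. We show that each bound follows from one identity and one application of Markov's inequality. The argument also gives a stronger theorem: the leading constant of the first bound drops from $2\sqrt2$ to $\sqrt2$, and the measure of dependence is replaced by one that is never larger. Finally, we show that $\sqrt2$ is the best constant in both bounds.

## 1 Introduction

Group fairness asks that a classifier behave similarly across demographic groups. With several protected attributes, checking them one at a time can miss discrimination against their intersections [1, 3, 6]. The intersectional definition of Foulds et al. [4] therefore compares all pairs of subgroups, but there are exponentially many subgroups and most have few samples.

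Molina and Loiseau [7] relax this definition by comparing a random pair of subgroups. Their main result [7, Theorem 3.2] bounds the resulting unfairness through marginal quantities and the number $s^*=(\sigma^{2/3}+\sigma_y^{2/3})^{3/2}$. Here $\sigma$ and $\sigma_y$ are the standard deviations of two log-likelihood ratios $L$ and $L_y$. The proof applies Chebyshev's inequality to both ratios for both subgroups, with two free thresholds, and takes a union bound. It carries the thresholds through upper and lower estimates of the conditional probabilities. It then optimizes them by checking convexity and Slater's condition and solving the KKT system, which produces $s^*$. *Is there any need to control $L$ and $L_y$ separately?*

**Contributions:** We show that there is not. The error of the marginal approximation is exactly $L-L_y$. Working with this difference removes the free thresholds, the union bound, the two-sided estimates and the optimization problem. We obtain both bounds of [7] under the same assumptions, with the first constant halved and with $s^*$ replaced by the standard deviation of $L-L_y$. The complete proof is Appendix A.1, and it uses no result of [7]. We also recover the corollary that [7] draws from its proof, and show that the new constants are optimal.

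**Further Related Works:** The only earlier proof we know is that of [7, Appendix B.3]. We keep three of its ideas: comparing joint and marginal probabilities through Bayes' rule, using second moments, and bounding a conditional probability by $1$ in the second bound. The mean of $L_y-L$ is the redundancy–synergy index of Chechik et al. [2]. Writing it as a difference of conditional and unconditional dependence is standard in neural coding [10]; see [11] for a review of such measures. Marginal and intersectional parity are compared under an independence assumption in [13]. Other approaches are surveyed in [5], and recent ones use mutual information [8] or mixed-integer optimization [9].

## 2 Setting and Models

### 2.1 Basic Setting

*Notational convention*: The letter $p$ denotes a probability mass function, identified by its arguments. For instance, $p(y\mid a_k)=\Pr(\hat Y=y\mid A_k=a_k)$. Capital arguments mean evaluation at the random variables themselves.

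We work in the setting of [7]. An individual drawn from a distribution $\mathcal D$ has features $X$ and protected attributes $A=(A_1,\dots,A_d)$, where $A$ has finite support. A fixed classifier $h$ outputs a discrete prediction $\hat Y=h(X)$. The values $y$ and $a_k$ range over the supports of $\hat Y$ and $A_k$. The bounds involve two marginal quantities:

$$
u_I=\sup_y\sum_{k=1}^d\log\frac{\max_{a_k}p(y\mid a_k)}{\min_{a_k}p(y\mid a_k)},
\qquad
m=\sup_y\sum_{k=1}^d\log\frac{p(y)^{1-1/d}}{\min_{a_k}p(y\mid a_k)}.
$$

The $k$-th summand of $u_I$ is the marginal unfairness of $A_k$ at $y$, written $\sup_{a_k,a_k'}u_k(y,a_k,a_k')$ in [7]. If a denominator vanishes, both quantities are $+\infty$ and bounds containing them hold trivially.

### 2.2 Probabilistic Unfairness

Let $A'$ be such that $A$ and $A'$ are independent and identically distributed given $\hat Y$. The *random unfairness* is

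$$
U=\left|\log\frac{p(\hat Y\mid A)}{p(\hat Y\mid A')}\right|.
$$

Probabilities evaluated at realized values are almost surely positive, so no assumption of full support is needed. We discard the exceptional null event.

**Definition 2.1** ([7])**.** The classifier $h$ is *$(\epsilon,\delta)$-probably intersectionally fair* over $\mathcal D$ when $\Pr(U>\epsilon)\le\delta$.

## 3 A Single Measure of Dependence and Theoretical Bounds

### 3.1 Bounds on Probable Intersectional Fairness

The dependence between the attributes, before and after conditioning on the prediction, is described by

$$
L=\log\frac{p(A)}{\prod_k p(A_k)},
\qquad
L_y=\log\frac{p(A\mid\hat Y)}{\prod_k p(A_k\mid\hat Y)}.
$$

As in [7], the subscript in $L_y$ is only a name. Both variables are square-integrable, because $A$ has finite support and $x\log^2x$ is bounded on $(0,1]$. Their means are the total correlation $C(A)$ [12] and its conditional version $C(A\mid\hat Y)$. Denoting their standard deviations by $\sigma$ and $\sigma_y$, we set

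$$
s^*=(\sigma^{2/3}+\sigma_y^{2/3})^{3/2},
\qquad
\gamma=\mathbb E[L-L_y]=C(A)-C(A\mid\hat Y),
\qquad
\tau=\sqrt{\operatorname{Var}(L-L_y)}.
$$

**Theorem 3.1.** *For every classifier $h$, distribution $\mathcal D$ and $\delta\in(0,1]$,*

$$
\Pr\Big(U>\sqrt2\,\frac{\tau}{\sqrt\delta}+\min\{u_I,\ \gamma+m\}\Big)\le\delta. \tag{1}
$$

*Moreover $\tau\le s^*$. In particular, $h$ is $(\epsilon_1,\delta)$- and $(\epsilon_2,\delta)$-probably intersectionally fair for*

$$
\epsilon_1=2\sqrt2\,\frac{s^*}{\sqrt\delta}+u_I,
\qquad
\epsilon_2=\sqrt2\,\frac{s^*}{\sqrt\delta}+\gamma+m, \tag{2}
$$

*where, in terms of mutual information, $\gamma=\sum_k I(A_k,\hat Y)-I(A,\hat Y)$.*

*Sketch of proof.* By Bayes' rule, $-\log p(\hat Y\mid A)$ is a sum of marginal terms plus $L-L_y$. Hence $U$ exceeds each of $u_I$ and $\gamma+m$ by at most a remainder whose second moment is at most $2\tau^2$. Markov's inequality concludes. Appendix A.1 gives the full proof. ∎

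Statement (2) is Theorem 3.2 of [7]. Statement (1) can be much stronger, because dependence common to $L$ and $L_y$ cancels in $\tau$. Suppose for example that $\hat Y$ is independent of $A$. Then $L=L_y$ and $u_I=0$, so (1) certifies perfect fairness. In contrast $\epsilon_1=8\sigma/\sqrt\delta$, which grows linearly in $d$ when all the $A_k$ equal the same Bernoulli$(1/3)$ variable.

The proof also gives a two-sided approximation of $U$.

**Corollary 3.2.** *Let $f(y,a)=\prod_k\big(p(y\mid a_k)/p(y)\big)$. For every $\delta\in(0,1]$ there is a nonempty event $F$ with $\Pr(F)\ge1-\delta$ on which*

$$
\left|\,U-\Big|\log\frac{f(\hat Y,A')}{f(\hat Y,A)}\Big|\,\right|\le\sqrt2\,\frac{\tau}{\sqrt\delta}.
$$

This is proved in Appendix A.2. Taking suprema over $F$ yields [7, Corollary 3.3], with $\sqrt2\,\tau$ in place of $2\sqrt2\,s^*$.

### 3.2 Optimality of the Constants

The constant $\sqrt2$ cannot be lowered, even if we return to the larger quantity $s^*$.

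**Proposition 3.3.** *Let $0\le c<\sqrt2$, and consider instances with two binary attributes and a binary prediction.*

1. *For every $\delta\in(0,1/2)$, some instance satisfies $\Pr(U>c\,s^*/\sqrt\delta+u_I)>\delta$.*
2. *For every sufficiently small $\delta>0$, some instance satisfies $\Pr(U>c\,s^*/\sqrt\delta+\gamma+m)>\delta$.*

*Sketch of proof.* Let the prediction be a noisy parity of two independent fair bits. Then $s^*=\tau$ and $U$ has only one nonzero value, so Markov's inequality is tight. Appendix A.3 gives the computation. ∎

## 4 Discussion

Both bounds of Molina and Loiseau reduce to the variance of one random variable, the error $L-L_y$ of the marginal approximation. The exponents $2/3$ and $3/2$ in $s^*$ come from dividing the failure probability between the two terms of this error, and they disappear when the terms are kept together.

Our results concern population quantities. We have not studied the estimation of $\tau$, or whether using it in place of $s^*$ improves the attribute-grouping heuristic of [7]. By Proposition 3.3, further improvements to these bounds cannot come from a smaller universal constant.

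## A Complete Proofs for Section 3

### A.1 Proof of Theorem 3.1

Define

$$
V=-\log p(\hat Y\mid A),
\qquad
G=\sum_{k=1}^d\log\frac{p(\hat Y)^{1-1/d}}{p(\hat Y\mid A_k)},
\qquad
Z=L-L_y-\gamma,
$$

and let $V',G',Z'$ be the same variables with $A'$ in place of $A$. Bayes' rule, applied to $A$ and to each $A_k$, gives

$$
L-L_y=\log\frac{p(\hat Y)}{p(\hat Y\mid A)}-\sum_{k=1}^d\log\frac{p(\hat Y)}{p(\hat Y\mid A_k)}=V-G. \tag{3}
$$

Thus $V=G+\gamma+Z$, and likewise $V'=G'+\gamma+Z'$. By definition, $|G-G'|\le u_I$ and $G,G'\le m$. Since $U=|V-V'|$ and $V,V'\ge0$, we get

$$
U\le u_I+|Z-Z'|
\qquad\text{and}\qquad
U\le\max\{V,V'\}\le\gamma+m+\sqrt{Z^2+Z'^2}. \tag{4}
$$

Let $R$ be either of the remainders $|Z-Z'|$ and $\sqrt{Z^2+Z'^2}$. The variables $Z$ and $Z'$ are i.i.d. given $\hat Y$, so $\mathbb E[ZZ']=\mathbb E\big[\mathbb E[Z\mid\hat Y]^2\big]\ge0$. In both cases, therefore,

$$
\mathbb E[R^2]\le\mathbb E[Z^2]+\mathbb E[Z'^2]=2\tau^2,
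\qquad\text{and so}\qquad
\Pr\big(R>\sqrt2\,\tau/\sqrt\delta\big)\le\delta \tag{5}
$$

by Markov's inequality for $R^2$ (if $\tau=0$, then $R=0$ almost surely). Choosing the inequality of (4) with the smaller of the two constants $u_I$ and $\gamma+m$ proves (1).

The triangle inequality in $L^2$ and the subadditivity of $x\mapsto x^{2/3}$ give

$$
\tau\le\sigma+\sigma_y\le(\sigma^{2/3}+\sigma_y^{2/3})^{3/2}=s^*,
$$

so (1) implies (2). Finally, the expectation of the middle expression in (3) is $\sum_kI(A_k,\hat Y)-I(A,\hat Y)$, which is the stated formula for $\gamma$. ∎

### A.2 Proof of Corollary 3.2

Take $F=\{|Z-Z'|\le\sqrt2\,\tau/\sqrt\delta\}$. By (5), $\Pr(F)\ge1-\delta$. It is nonempty because it contains $\{A=A'\}$, which has positive probability. By (3) and the reverse triangle inequality,

$$
\big|\,U-|G-G'|\,\big|\le|Z-Z'|.
$$

The claim follows since $G-G'=\log\big(f(\hat Y,A')/f(\hat Y,A)\big)$. ∎

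### A.3 Proof of Proposition 3.3

Let $A_1,A_2,N$ be independent bits, with $A_1,A_2$ uniform and $\Pr(N=1)=\eta\in(0,1/2)$. Set $X=(A_1,A_2,N)$ and $\hat Y=A_1\oplus A_2\oplus N$. The case $\eta=1/4$ is the example used in [7, Appendix B.1] to separate marginal from intersectional fairness. Write

$$
t=\log\frac{1-\eta}{\eta},\qquad q=2\eta(1-\eta).
$$

Here $p(y)=p(y\mid a_k)=1/2$, so $u_I=0$ and $G=m=\log2$. The attributes are independent, so $L=0$ and $s^*=\sigma_y=\tau$. Since $V=-\log(1-\eta)+tN$, identity (3) gives

$$
s^*=\sqrt{\operatorname{Var}(V)}=t\sqrt{q/2},
\qquad
\gamma+m=\mathbb E[V]=t\,r(\eta),
\quad\text{where }r(\eta)=\eta-\frac{\log(1-\eta)}{t}.
$$

Let $N'=\hat Y\oplus A_1'\oplus A_2'$. Because $N$ is independent of $\hat Y$, the bits $N$ and $N'$ are i.i.d. Bernoulli$(\eta)$ given $\hat Y$. Hence $U=t|N-N'|$ equals $t$ with probability $q$.

Fix $\delta\in(0,1/2)$, and let $\eta_\delta\in(0,1/2)$ solve $2\eta_\delta(1-\eta_\delta)=\delta$. For $\eta\in(\eta_\delta,1/2)$ we have $q>\delta$, so $\Pr(U>\epsilon)>\delta$ whenever $\epsilon/t<1$. As $\eta\downarrow\eta_\delta$,

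$$
\frac{c\,s^*/\sqrt\delta+u_I}{t}\longrightarrow\frac{c}{\sqrt2},
\qquad
\frac{c\,s^*/\sqrt\delta+\gamma+m}{t}\longrightarrow\frac{c}{\sqrt2}+r(\eta_\delta).
$$

The first limit is less than $1$, which proves the first claim. As $\delta\to0$ we have $\eta_\delta\to0$ and $r(\eta_\delta)\to0$. The second limit is therefore less than $1$ for all sufficiently small $\delta$, which proves the second claim. ∎
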